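# Weighted ℓ1-Norm Recovery with Prior Information Only at the Receiver: The Optimal Compression Rate for Very Sparse Signals at High SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

The entries of a sparse Gaussian signal are assigned independently at random to blocks with different sparsity factors. The receiver knows the assignment, whereas the sensing matrix may depend only on its statistics. We ask how many noisy measurements are needed to make a block-weighted mean square error (MSE) small.

Let $\rho_*$ be the sparsity factor of the sparsest block with positive distortion weight, and assume that this block has a non-vanishing weighted share of the non-zero entries. We let $\mathsf{snr}\to\infty$ and $\log(1/\rho_*)/\log\mathsf{snr}\to\infty$, and then send the relative distortion to zero. The least number of measurements per entry, over all matrices and estimators, is then to first order

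$$\frac{2\,\mathbb E\left[\rho\,\log\left(1/\max\{\rho,\rho_*\}\right)\right]}{\log \mathsf{snr}},$$

where $\rho$ is the sparsity factor of a random entry. Weighted $\ell_1$-norm minimization attains this limit with a designed matrix and with weights that depend on the matrix and on the assignment. When all blocks have non-vanishing shares, we also determine the first-order trade-off between their support error rates.

## 1. Introduction

Consider the recovery of $\boldsymbol x\in\mathbb R^N$ from

$$\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol z,\qquad \mathbf A\in\mathbb R^{K\times N},\quad \boldsymbol z\sim\mathcal N(0,\lambda_0\mathbf I_K),\tag{1}$$

by a receiver that knows how likely each entry is to be non-zero. The usual way to exploit this knowledge is to choose the weights $c_n>0$ in

$$\hat{\boldsymbol x}\in\operatorname*{argmin}_{\boldsymbol v\in\mathbb R^N}\ \frac1{2\lambda}\|\boldsymbol y-\mathbf A\boldsymbol v\|^2+\sum_{n=1}^Nc_n|v_n|.\tag{2}$$

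Bereyhi and Müller [1] studied such estimators by the replica method, for general separable penalties and rotationally invariant matrices. They measured performance by a weighted distortion. For the zero-norm they found numerically that good weights raise the threshold compression rate, i.e., the largest $N/K$ that meets a given distortion.

In their model the prior reaches only the estimator, since the law of $\mathbf A$ ignores which entry lies in which block. We keep this feature, drop rotational invariance, and ask: *what is the best rate for a given weighted distortion, and can the weights in (2) deliver it?*

For Gaussian matrices, weights that do not depend on the matrix were optimized in [2–4]. For small sparsity factors, the resulting number of measurements is about twice the entropy of the support, even without noise. Information-theoretic limits with prior information were studied in [5]. For a homogeneous binary signal, optimal decoding needs fewer measurements by the factor $\log(1+\mathsf{snr})$ [6]. Convex penalties in general fall short of optimal decoding for Gaussian [7] and rotationally invariant [8] matrices.

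Designed matrices are known to help. They do so for message passing [9], and Barvinok, Lee and Novik [10] showed that noiseless $\ell_1$-norm minimization can recover most $k$-sparse signals from $k^{1+o(1)}$ measurements. These designs do not address prior information that is hidden from the sensor.

We answer the question to first order for very sparse Gaussian signals at high signal-to-noise ratio (SNR) and small distortion, under the share condition stated in the abstract. For the average MSE the answer is an analogue of the Slepian–Wolf theorem [11]: the sensor loses nothing by not knowing the blocks, even when the decoder must be the convex program (2). For a weighted distortion that ignores some blocks there is in general a loss, and we compute it. To our knowledge, neither conclusion has appeared before.

The construction borrows hashing into cells, as in [12], a separate erasure code for each layer, as in [13], the paraboloid lifting of Delaunay triangulations [14], and direct sums, as in [10]. The new step is to make the weights implement a prefix code that only the receiver knows.

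## 2. Problem Formulation

There are $J$ blocks, with probabilities $\beta_j>0$ and sparsity factors $1\ge\rho_1\ge\dots\ge\rho_J>0$. The labels $j(1),\dots,j(N)$ are independent with law $(\beta_j)$. This random partition replaces the fixed partition of [1].

Given the labels, the entries are independent. The entry $x_n$ is standard Gaussian with probability $\rho_{j(n)}$ and zero otherwise. With natural logarithms, put

$$\bar\rho=\sum_j\beta_j\rho_j,\qquad L_j=\log\frac1{\rho_j},\qquad h_i=\sum_j\beta_j\rho_j\min\{L_i,L_j\},\tag{3}$$

and $L_0=h_0=0$. Thus $h_J$ is the entropy per entry of the support given the labels, up to an error of at most $\bar\rho$. The quantity $h_i$ is a truncated version of it.

A matrix is *admissible* if it is deterministic, or random and independent of the labels, $\boldsymbol x$ and $\boldsymbol z$, and if

$$\mathbb E\|\mathbf A\boldsymbol x\|^2\le\mathsf{snr}\,K\lambda_0 .$$

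It may depend on the statistics $(\beta_j,\rho_j)$. An estimator is any function of $\mathbf A$, $\boldsymbol y$ and the labels. In (2), the weights may depend on $\mathbf A$ and the labels, but not on $\boldsymbol y$. Our guarantees for (2) hold for every measurable choice of minimizer.

**Definition 1 (Threshold Compression Rates):** For $\boldsymbol w\in[0,1]^J$, let

$$\mathsf{mse}_{\boldsymbol w}=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\left[w_{j(n)}(x_n-\hat x_n)^2\right].$$

The rate $R_{\rm opt}(\varepsilon)$ is the supremum of $\liminf N/K$ over sequences of admissible matrices and estimators with $\mathsf{mse}_{\boldsymbol w}\le\varepsilon\bar\rho$. The rate $R_{\ell_1}(\varepsilon)$ is the same supremum with the estimator restricted to (2).

We also consider estimates $\hat b_n\in\{0,1\}$ of $b_n=\mathbf 1\{x_n\ne0\}$. Block $j$ has *support error at most $d_j$* if

$$\frac1N\sum_n\Pr\{\hat b_n\ne b_n\mid j(n)=j\}\le d_j\rho_j .$$

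The zero estimate gives $d_j=1$. The choice $\hat b_n=\mathbf 1\{|\hat x_n|>\tau\}$ errs only if $0<|x_n|\le2\tau$ or $|\hat x_n-x_n|>\tau$. For this choice, Markov's inequality gives

$$\frac1N\sum_n\mathbb E\left[(x_n-\hat x_n)^2\mid j(n)=j\right]\le\tau^3\rho_j\quad\Longrightarrow\quad\text{support error at most }3\tau .\tag{4}$$

## 3. Asymptotic Performance

### 3.1. Achievability and Converse

**Proposition 1:** For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, with the following property. For every block model, every $i\in[J]$ and every $\mathsf{snr}\ge C$, there are deterministic admissible matrices with

$$\frac KN\le\frac{2h_i+\varepsilon\bar\rho L_i}{\log\mathsf{snr}}+C\bar\rho,\tag{5}$$

together with $\lambda$ and weights, for which (2) satisfies

$$\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{n:\,j(n)\le i}(x_n-\hat x_n)^2\le\varepsilon\bar\rho .\tag{6}$$

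For $\boldsymbol d\in[0,1]^J$, define

$$h(\boldsymbol d)=\sum_{i=1}^J\Big(1-\min_{j\ge i}d_j\Big)(h_i-h_{i-1}).$$

**Proposition 2:** Suppose that an admissible matrix and an estimator give support error at most $d_j$ in every block $j$. Let $J'$ be the number of indices with $d_j<1$. Then

$$\frac KN\ge\frac{2h(\boldsymbol d)-2(1+2J')\bar\rho}{\log(1+\mathsf{snr})}.\tag{7}$$

Both propositions are proved in Section 5.

### 3.2. The Threshold Compression Rate

**Proposition 3:** Fix $\pi\in(0,1]$ and $0<\varepsilon<\pi/27$. Consider a sequence of models and distortion weights. In each, let $i$ be the largest index with $w_i>0$, and assume

$$w_i\beta_i\rho_i\ge\pi\bar\rho,\qquad\mathsf{snr}\to\infty,\qquad\frac{L_i}{\log\mathsf{snr}}\to\infty .$$

Then, with $R^*=\log\mathsf{snr}/(2h_i)$,

$$\frac1{1+\varepsilon/\pi}\le\liminf\frac{R_{\ell_1}(\varepsilon)}{R^*}\le\limsup\frac{R_{\rm opt}(\varepsilon)}{R^*}\le\frac1{1-3(\varepsilon/\pi)^{1/3}} .$$

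Both outer bounds tend to $1$ as $\varepsilon\to0$.

**Proof:** We have $h_i\ge\beta_i\rho_iL_i\ge\pi\bar\rho L_i$, so $\bar\rho=o(h_i/\log\mathsf{snr})$. The first inequality follows from Proposition 1, and the second holds by definition.

If $\mathsf{mse}_{\boldsymbol w}\le\varepsilon\bar\rho$, the MSE within block $i$ is asymptotically at most $(\varepsilon/\pi)\rho_i$. By (4), Proposition 2 applies with $d_i=3(\varepsilon/\pi)^{1/3}+o(1)$ and all other $d_j=1$. In this case $h(\boldsymbol d)=(1-d_i)h_i$ and $J'=1$, which gives the last inequality. ∎

In this regime no estimator, including weighted zero-norm minimization, improves on (2) to first order. Moreover, the rate depends on $\boldsymbol w$ only through the sparsest block that counts. A non-zero entry of a denser block costs its full entropy $L_j$, whether or not it is wanted. A non-zero entry of a sparser block costs $L_i$.

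## 4. Applications of the Main Results

### 4.1. The Gain from Weighting

**Example 1:** Take two blocks, as in the numerical example of [1]. Fix $a,p\in(0,1)$. Let $\rho_1=\rho_2^{\,a}$, and let block 1 hold the share $p=\beta_1\rho_1/\bar\rho$ of the non-zero entries. Let $\mathsf{snr}\to\infty$ and $L_2/\log\mathsf{snr}\to\infty$, and then $\varepsilon\to0$. In units of $2\bar\rho L_2/\log\mathsf{snr}$, the least values of $K/N$ are as follows.

| Blocks that count | Labels known to the receiver only | Labels also known to the sensor |
|---|---|---|
| both | $pa+1-p$ | $pa+1-p$ |
| block 1 | $a$ | $pa$ |
| block 2 | $pa+1-p$ | $1-p$ |

The middle column is Proposition 3. The last column is attained by measuring each wanted block separately, using Proposition 1 with $J=1$. It is optimal by Remark 1 below.

For a receiver that ignores the labels, the signal is a single block with sparsity factor $\bar\rho$, and $\log(1/\bar\rho)=L_2+O(1)$. Such a receiver needs one full unit for the average MSE, whatever the matrix and the estimator. Using the labels in the weights therefore multiplies the best compression rate by exactly $1/(pa+1-p)$ in the limit. This factor can be arbitrarily large, although for $i=J$ all the weights that we construct are $1+O(\mathsf{snr}^{-3/2})$.

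### 4.2. The Trade-off Between Blocks

The converse is also tight to first order at intermediate support errors.

**Proposition 4:** Let $\pi,\gamma\in(0,1)$. There is $C=C(\pi,\gamma)$ such that the following holds whenever $\mathsf{snr}\ge C$ and $\beta_j\rho_j\ge\pi\bar\rho$ for all $j$. For every $\boldsymbol d\in[0,1]^J$ there are admissible matrices with

$$\limsup_{N\to\infty}\frac KN\le\frac{2h(\boldsymbol d)+\gamma h_J}{\log\mathsf{snr}}+C\bar\rho$$

for which (2), followed by thresholding at entry-dependent levels, has asymptotic support error at most $d_j+\gamma$ in every block.

**Proof:** Put $d_i'=\min_{j\ge i}d_j$, $d'_0=0$ and $d'_{J+1}=1$. Split the indices into parts $i=0,\dots,J$ of relative sizes $d'_{i+1}-d'_i$. Leave part $0$ unmeasured. On part $i\ge1$, use Proposition 1 with index $i$ and $\varepsilon=\pi(\gamma/3)^3$. The different values of $\lambda$ can be absorbed into the weights.

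In part $i$, threshold the entries with $j(n)\le i$ at $\gamma/3$, and declare the others zero. By (4), block $j$ has asymptotic support error at most $d'_j+\gamma$. Summation by parts gives $\sum_i(d'_{i+1}-d'_i)h_i=h(\boldsymbol d)$. Finally, $\varepsilon\bar\rho L_i\le\varepsilon h_J/\pi\le\gamma h_J$. ∎

## 5. Large-System Analysis

Section 5.1 proves Proposition 2. Sections 5.2–5.6 prove Proposition 1.

### 5.1. The Converse

Let $V_n$ consist of $\mathbf A$, $\boldsymbol y$ and all labels except $j(n)$. Given the labels, the $b_n$ are independent. The capacity bound for the Gaussian channel therefore gives

$$\frac K2\log(1+\mathsf{snr})\ge I(\boldsymbol b;\boldsymbol y\mid\mathbf A,\text{labels})\ge\sum_n\sum_j\beta_j\,I(b_n;V_n\mid j(n)=j).\tag{8}$$

Since $\mathbf A$ is independent of the labels, *the channel from $b_n$ to $V_n$ does not depend on $j(n)$*. This is an exact counterpart of the common effective noise in the asymmetric decoupling of [1]. It allows a test built for one block to be used on an entry of another.

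We may assume that the estimator outputs zero in the blocks with $d_i=1$. Let $T_{n,i}$ be the event that it outputs $\hat b_n=1$ when the label of $n$ is overwritten by $i$. This event is determined by $V_n$. Put

$$p_{n,i}=\Pr\{T_{n,i}\mid b_n=1\},\qquad q_{n,i}=\Pr\{T_{n,i}\mid b_n=0\},$$

and let $\langle\cdot\rangle$ denote the average over $n$. The hypothesis reads

$$\langle\rho_i(1-p_{n,i})+(1-\rho_i)q_{n,i}\rangle\le d_i\rho_i .$$

Hence $\langle p_{n,i}\rangle\ge1-d_i$ and $\langle q_{n,i}\rangle\le2\rho_i$. Also $q_{n,i}=0$ if $d_i=1$.

Let $U$ be the largest $i$ for which $T_{n,i}$ occurs, with $U=0$ if there is none. Set $F=\min\{L_U,L_j\}$. Apply the Donsker–Varadhan inequality to the function $b_nF$, and use $\log(1+t)\le t$. This gives

$$I(b_n;V_n\mid j(n)=j)\ge\rho_j\,\mathbb E[F\mid b_n=1]-\rho_j\,\mathbb E[e^F-1\mid j(n)=j].$$

The first expectation equals $\sum_{i\le j}(L_i-L_{i-1})\Pr\{U\ge i\mid b_n=1\}$. The average over $n$ of the probability in this sum is at least $1-\min_{i'\ge i}d_{i'}$.

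In the second expectation, the event $b_n=1$ contributes at most $\rho_je^{L_j}=1$. The event $b_n=0$ contributes at most $\sum_iq_{n,i}/\rho_i$. The average over $n$ is thus at most $1+2J'$.

Insert these bounds in (8). The identity $h_i-h_{i-1}=(L_i-L_{i-1})\sum_{j\ge i}\beta_j\rho_j$ then yields (7). ∎

**Remark 1:** If $\mathbf A$ is a function of the labels, (8) remains valid, and one can still use $F=L_j\hat b_n$. This gives
$$\frac K{2N}\log(1+\mathsf{snr})\ge\sum_j\beta_j\rho_j(1-d_j)L_j-2\bar\rho .$$

### 5.2. Constants and Bundles

Fix $\varepsilon$ and $i$, and call an entry *wanted* if $j(n)\le i$. Let $m=\lceil16/\varepsilon\rceil$. An integer $k\ge m$ and a number $0<\theta\le\varepsilon/8$, both depending only on $\varepsilon$, will be chosen in Section 5.5. Put

$$M=\Big\lceil\frac{2^mk}\theta\Big\rceil,\qquad Q=\Big\lceil\frac1\theta\Big\rceil,\qquad G=1+\Big\lfloor\frac{\theta\rho_i}{\bar\rho}\Big\rfloor,\qquad B=\Big(\frac{2^mk}{MG\bar\rho}\Big)^{1/m}.$$

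Since $G\bar\rho\ge\theta\rho_i$, we have

$$B^m\le1/\rho_i .\tag{9}$$

Throughout, $\mathsf{snr}$ is sufficiently large in terms of $\varepsilon$. We may prescribe the noise variance and rescale $\mathbf A$ and $\lambda$ afterwards.

Split the entries into *bundles* of $G$, and give all entries of a bundle the same column. The *representative* of a bundle is its first entry of smallest label. Representatives will have weights in $[1,2]$, and all other entries get weight $3$. Every minimizer of (2) is then supported on the representatives. Thus (2) becomes a weighted $\ell_1$ problem for the vector $\boldsymbol\xi$ of bundle sums, whose entries are independent and centred with variance $G\bar\rho$.

Suppose that each exact bundle sum is placed on its representative. A bundle causes an error on wanted entries only if its representative is wanted. In that case the expected squared error is at most twice the energy of its other entries.

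The event that a given entry shares its bundle with another wanted entry is independent of the given entry. Its probability is at most

$$(G-1)\sum_{j\le i}\beta_j\le(G-1)\bar\rho/\rho_i\le\theta .$$

So the error of this placement is at most $2\theta\bar\rho$ per entry. Since $2(\varepsilon/4+2\theta)\le\varepsilon$, (6) follows once we have

$$\mathbb E\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|^2\le\frac\varepsilon4\,\mathbb E\|\boldsymbol\xi\|^2 .\tag{10}$$

If $B<6Q$, measure each bundle sum directly, with weight $1$ and with noise variance and $\lambda^2$ both equal to $G\bar\rho/\mathsf{snr}$. The estimator is soft thresholding, with MSE at most $4G\bar\rho/\mathsf{snr}$, so (10) holds. Also $K/N\le1/G\le M(6Q)^m\bar\rho$, which gives (5). From now on, assume $B\ge6Q$.

### 5.3. The Matrix and the Weights

Each bundle will receive an address consisting of a cell and $m$ digits. Dense blocks have few entries, so the receiver can identify a bundle from such a block by a short prefix of its address. The weights will force the remaining digits, which then need no measurements of their own.

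**Digits.** Put $\lambda=\mathsf{snr}^{-1/2}$. Let $\delta\in[\lambda,1/8]$ be a constant multiple of $\lambda$, to be fixed in Section 5.5. Define

$$\Lambda=\log\frac1{4\delta},\qquad D=\Big\lceil\frac{\log B}\Lambda\Big\rceil .$$

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^D$. The usual volume bounds provide three sets.

- The *guards* form a maximal $1$-separated subset of the unit sphere. There are at most $3^D$ of them. Every unit vector has inner product at least $1/2$ with some guard, so their convex hull contains the ball of radius $1/2$.
- The *inner points* are $Q3^D$ points in the ball of radius $1/4$ that are $1/(12Q)$-separated. Together with the guards they form a set $\mathcal U$ with $|\mathcal U|\le(6Q)^D$.
- The *centres* form a $4\delta$-separated subset $\mathcal O$ of the unit ball with $|\mathcal O|=\lfloor B/|\mathcal U|\rfloor$. This is possible because $(4\delta)^{-D}\ge B$.

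The set $\mathcal O$ is non-empty. For $D=1$ this follows from $B\ge6Q$. For $D\ge2$ it follows from $\log B\ge D\Lambda/2\ge D\log(6Q)$.

The digit set is $\mathcal T=\mathcal O+\delta\,\mathcal U$. It satisfies $B/2\le|\mathcal T|\le B$, lies in the ball of radius $2$, and is $\delta/(12Q)$-separated. Each digit $t$ has a unique centre $o(t)$. We call $t$ inner if it comes from an inner point. At most a fraction $\theta$ of the digits are not inner.

Let $t$ be inner and $|e|\le\delta/4$. Then there is a random digit $\tilde t$ with centre $o(t)$ such that

$$\mathbb E\,\tilde t=t+e,\qquad\mathbb E|\tilde t-t|\le8|e|,\qquad\mathbb E|\tilde t-t|^2\le16\delta|e| .\tag{11}$$

Indeed, for $e\ne0$ the point $t+\delta e/(4|e|)$ is a convex combination of the guard digits around $o(t)$. Sample from this combination with probability $4|e|/\delta$, and keep $t$ otherwise. Then (11) follows from $|\tilde t-t|\le2\delta$.

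On $\mathcal T$ define

$$f(t)=1+(1+\delta)|t|^2-|t-o(t)|^2\in[0,9],\qquad g(t)=2o(t)+2\delta t .$$

Then $|g|\le6$. Expanding the squares gives $f(t)=f(t_0)+g(t_0)\cdot(t-t_0)+\Delta(t;t_0)$, where

$$\Delta(t;t_0)=|t-o(t_0)|^2-|t-o(t)|^2+\delta|t-t_0|^2\ge8\delta^2\,\mathbf 1\{o(t)\ne o(t_0)\}+\delta|t-t_0|^2 .\tag{12}$$

Equality holds in (12) when the centres agree.

**Addresses.** An address is a tuple $a=(\nu,t^1,\dots,t^m)\in[M]\times\mathcal T^m$. We call $\nu$ its *cell* and $(\nu,o(t^1),\dots,o(t^\ell))$ its *prefix of length $\ell$*.

A *group* consists of $M|\mathcal T|^m$ bundles, one for each address. The expected number of non-zero entries in a group is

$$\kappa=G\bar\rho M|\mathcal T|^m\in[k,2^mk],$$

so $\kappa/M\le\theta$. The matrix $\mathbf A$ is block diagonal over the groups, and (2) separates accordingly. The boundedly many leftover entries get zero columns and do not affect (6). It remains to treat one group.

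Let $\ell_j$ be the least $\ell\in\{0,\dots,m\}$ with $|\mathcal O|^\ell\ge1/\rho_j$, and let $\ell_j=m$ if there is none. Put

$$s_\ell=\Big\lceil\frac\kappa{\bar\rho}\sum_{j:\,\ell_j\ge\ell}\beta_j\rho_j+\frac\kappa m\Big\rceil,\qquad \ell\in[m].$$

**Matrix.** Let $v^\ell_\nu\in\mathbb R^{s_\ell}$ be the unit vector proportional to $(1,\nu,\dots,\nu^{s_\ell-1})$. Let $\mathbf 1_\nu$ be the $\nu$th coordinate vector of $\mathbb R^M$. The group matrix $\boldsymbol\Phi$ has, at address $a$, the column

$$\big(\mathbf 1_\nu,\ v^1_\nu\otimes t^1,\ \dots,\ v^m_\nu\otimes t^m\big).$$

It does not depend on the labels. We call its first $M$ rows the *cell rows*, and the subsequent parts *layers* $1,\dots,m$.

There is $\Gamma\ge1$, depending only on $m,k,M$, with the following property. For any layer, any $I\subset[M]$ and any vectors $e_\nu\in\mathbb R^D$, there are vectors $\tilde e_\nu$ with

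$$\sum_{\nu\in I}v^\ell_\nu\otimes\tilde e_\nu=\sum_{\nu\in I}v^\ell_\nu\otimes e_\nu,\qquad\sum_{\nu\in I}|\tilde e_\nu|\le\Gamma\Big\|\sum_{\nu\in I}v^\ell_\nu\otimes e_\nu\Big\| .\tag{13}$$

To see this, apply the pseudo-inverse of $(v^\ell_\nu)_{\nu\in I}$. Since $s_\ell\le2^{m+1}k$, only finitely many such matrices occur. If $|I|\le s_\ell$, the Vandermonde vectors are linearly independent, and so $\tilde e_\nu=e_\nu$.

**Weights.** The *length* $\ell(a)$ of an address is $\ell_j$, where $j$ is the label of its representative. If $\ell(a)<m$, then $a$ *claims* its own prefix of length $\ell(a)$.

Put $W=6\Gamma+1$ and $\eta=\lambda^3$. For an address $b$ and a layer $\ell$, inspect the prefixes of $b$ of lengths $0,\dots,\ell-1$.

- If none is claimed, set $f_\ell(b)=f(t^\ell(b))$.
- Otherwise, let $a$ be the claimant of the shortest claimed one, breaking ties by a fixed order. Set $f_\ell(b)=W|t^\ell(b)-t^\ell(a)|$.

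The weight of $b$ is

$$c_b=1+\sum_{\ell=1}^m\eta^\ell f_\ell(b).$$

We have $0\le f_\ell\le4W$, and hence $1\le c_b\le1+8W\eta\le2$. Note that $f_\ell(b)$ depends on $b$ only through its prefix of length $\ell-1$ and its $\ell$th digit.

### 5.4. A Deterministic Error Bound

Call the support $S$ of $\boldsymbol\xi$ *regular* if:

- **(R1)** its addresses lie in distinct cells;
- **(R2)** all their digits are inner;
- **(R3)** no prefix of any $a\in S$ is claimed by an address other than $a$;
- **(R4)** for each $\ell\in[m]$, at most $s_\ell$ of its addresses have length at least $\ell$.

Let $\hat{\boldsymbol\xi}$ be any minimizer for the observation $\boldsymbol\Phi\boldsymbol\xi+\boldsymbol z$, and put

$$Z=1+\|\boldsymbol\xi\|_1+\|\boldsymbol z\|^2/\lambda^2,\qquad\zeta=\lambda Z .$$

Then $\|\boldsymbol z\|\le\zeta$. Comparing the objective at $\hat{\boldsymbol\xi}$ and at $\boldsymbol\xi$ shows that, for any support,

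$$\|\hat{\boldsymbol\xi}\|_1\le2\|\boldsymbol\xi\|_1+\|\boldsymbol z\|^2/(2\lambda)\le2Z .\tag{14}$$

**Lemma 1:** There is $C_1\ge1$, depending only on $m,k,\theta$, such that the following holds. If $S$ is regular and $|\xi_a|\ge C_1\zeta/\delta$ for all $a\in S$, then $\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|_1\le C_1\zeta/\delta$.

**Proof:** The symbol $\lesssim$ hides constants that depend only on $m,k,\theta$. They do not depend on $C_1$, which is chosen last.

The *mass* of a set of addresses is the sum of $|\hat\xi_b|$ over it. Put $\boldsymbol u=\boldsymbol\Phi(\hat{\boldsymbol\xi}-\boldsymbol\xi)$ and $\sigma_a=\operatorname{sign}\xi_a$. For $a\in S$, let $P_a^\ell$ be the set of addresses $b$ with $\sigma_a\hat\xi_b>0$ that share with $a$ the prefix of length $\min\{\ell,\ell(a)\}$. Let $r_\ell$ be the mass outside $\bigcup_{a\in S}P_a^\ell$. We prove by induction that $r_\ell\lesssim\zeta$.

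*Step 1: the cells.* By (R1), the mass of $P_a^0$ is at least $|\xi_a|-|u_\nu|$, where $\nu$ is the cell of $a$. Hence

$$\|\hat{\boldsymbol\xi}\|_1\ge r_0+\|\boldsymbol\xi\|_1-\sqrt M\|\boldsymbol u\| .$$

Comparing the objective at $\hat{\boldsymbol\xi}$ and at $\boldsymbol\xi$ gives

$$\frac{\|\boldsymbol z-\boldsymbol u\|^2}{2\lambda}+r_0\le\sqrt M\|\boldsymbol u\|+\frac{\|\boldsymbol z\|^2}{2\lambda}+8W\eta\|\boldsymbol\xi\|_1 .$$

The first term on the left is at least $(\sqrt M+1)(\|\boldsymbol u\|-\|\boldsymbol z\|)-(\sqrt M+1)^2\lambda/2$. Therefore $r_0+\|\boldsymbol u\|\lesssim\zeta$.

*Step 2: the measurements in layer $\ell$.* Assume $r_{\ell-1}\lesssim\zeta$. Write $P_a=P_a^{\ell-1}$ and $t_b=t^\ell(b)$, and let $v_a$ be the vector $v^\ell_\nu$ of the cell of $a$. Define

$$\mu_a=\sum_{b\in P_a}|\hat\xi_b|,\qquad e_a=\sum_{b\in P_a}|\hat\xi_b|(t_b-t_a),$$

$$E_a=\sum_{b\in P_a}|\hat\xi_b|\,|t_b-t_a|,\qquad\Delta_a=\sum_{b\in P_a}|\hat\xi_b|\,\Delta(t_b;t_a).$$

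The cell rows give $\sum_a\big|\mu_a-|\xi_a|\big|\le\sqrt M\|\boldsymbol u\|+r_{\ell-1}\lesssim\zeta$. In particular, for large $C_1$,

$$\mu_a\ge C_1\zeta/(2\delta).\tag{15}$$

Layer $\ell$ of $\boldsymbol u$ equals $\sum_a\sigma_av_a\otimes\big(e_a+(\mu_a-|\xi_a|)t_a\big)$, plus a vector of norm at most $2r_{\ell-1}$. Thus

$$\Big\|\sum_{a\in S}\sigma_av_a\otimes e_a\Big\|\lesssim\zeta .\tag{16}$$

Call $a\in S$ *long* if $\ell(a)\ge\ell$, and *short* otherwise. By (R3), every $b\in P_a$ has $f_\ell(b)=f(t_b)$ if $a$ is long, and $f_\ell(b)=W|t_b-t_a|$ if $a$ is short. These formulas remain valid when the $\ell$th digit of $b$ is changed.

*Step 3: an exchange.* Let $S'\subset S$, and let the vectors $\tilde e_a$ satisfy

$$\sum_{a\in S'}\sigma_av_a\otimes\tilde e_a=\sum_{a\in S'}\sigma_av_a\otimes e_a,\qquad|\tilde e_a|\le\delta\mu_a/4 .\tag{17}$$

By (R2) and (11), there is a random digit $\tilde t_a$ with mean $t_a+\tilde e_a/\mu_a$. For each $a\in S'$ and $b\in P_a$, redistribute the coefficient $\hat\xi_b$, according to the law of $\tilde t_a$, over the addresses obtained from $b$ by replacing its $\ell$th digit.

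This leaves $\boldsymbol\Phi\hat{\boldsymbol\xi}$ unchanged. Layer $\ell$ is preserved by (17), and no other row involves the $\ell$th digit. Hence the penalty cannot decrease.

By the triangle inequality, the new penalty is at most the sum of the penalties of all the pieces. For a moved piece, the terms $f_1,\dots,f_{\ell-1}$ of its weight are unchanged. The terms beyond $\ell$ change its weight by at most $8W\eta^{\ell+1}$. Also $\eta\|\hat{\boldsymbol\xi}\|_1\le2\delta^2\zeta$, by (14) and $\lambda\le\delta$. Dividing by $\eta^\ell$ and using (11) and (12), we obtain

$$\sum_{\rm long}\Delta_a+W\sum_{\rm short}E_a\le\sum_{\rm long}\big(6|\tilde e_a-e_a|+16\delta^2|\tilde e_a|\big)+8W\sum_{\rm short}|\tilde e_a|+16W\delta^2\zeta,\tag{18}$$

where all sums are restricted to $S'$.

*Step 4: the short addresses.* Take $S'=S$. By (13) and (16), we can satisfy the equality in (17) with $\sum_a|\tilde e_a|\lesssim\zeta$. The size condition in (17) then follows from (15).

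By (R4), there are at most $s_\ell$ long addresses. The linearly independent case of (13) therefore gives

$$\sum_{\rm long}|\tilde e_a-e_a|\le\Gamma\Big\|\sum_{\rm short}\sigma_av_a\otimes(\tilde e_a-e_a)\Big\|\le\Gamma\sum_{\rm short}\big(E_a+|\tilde e_a|\big).\tag{19}$$

Insert (19) in (18). Since $W=6\Gamma+1$ and $\Delta_a\ge0$, we get $\sum_{\rm short}E_a\lesssim\zeta$. Using (19) again, $|e_a|\lesssim\zeta$ for every $a\in S$.

*Step 5: the long addresses.* Now let $S'$ be the set of long addresses, and take $\tilde e_a=e_a$. This satisfies (17) by Step 4 and (15). Then (18) gives $\sum_{\rm long}\Delta_a\lesssim\delta^2\zeta$. By (12),

$$r_\ell\le r_{\ell-1}+\frac1{8\delta^2}\sum_{\rm long}\Delta_a\lesssim\zeta,$$

which completes the induction.

*Step 6: the total error.* The digits are $\delta/(12Q)$-separated. So, in layer $\ell$, the mass of $\{b\in P_a:t_b\ne t_a\}$ is at most $12QE_a/\delta$ for short $a$. By (12), it is at most $(12Q)^2\Delta_a/\delta^3$ for long $a$. Both bounds are $\lesssim\zeta/\delta$.

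If $b\in P_a^0$ first differs from $a$ in its $\ell$th digit, then $b\in P_a^{\ell-1}$. Summing over $\ell$ and $a$, and adding $r_0$, shows that the mass outside $S$ is $\lesssim\zeta/\delta$. The cell rows bound $\sum_{a\in S}|\hat\xi_a-\xi_a|$ by this mass plus $\sqrt M\|\boldsymbol u\|$. This proves the lemma. ∎

### 5.5. The Distortion

In one group, $\mathbb E\|\boldsymbol\xi\|^2=\kappa$ and $\mathbb E\|\boldsymbol\Phi\boldsymbol\xi\|^2\le(1+4m)\kappa$. Choose the noise variance so that $\mathbb E\|\boldsymbol z\|^2=(1+4m)\kappa\lambda^2$. The matrix is then admissible.

In this subsection, $O(\cdot)$ hides only absolute constants. We have $\mathbb E|x_n|^p\le3\bar\rho$ for $p=1,\dots,4$, and $\kappa\ge1$. Expanding the fourth power gives $\mathbb E\|\boldsymbol\xi\|_1^4=O(\kappa^4)$. Minkowski's inequality applied to $\|\boldsymbol z\|^2$ then gives

$$(\mathbb EZ^4)^{1/4}=O(m\kappa).\tag{20}$$

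Fix $\delta=C_1\lambda/\theta^2$, so that $C_1\zeta/\delta=\theta^2Z$. We bound the probability that each hypothesis of Lemma 1 fails. Different bundles are independent, and each is non-zero with probability at most $G\bar\rho$.

- **(R1)** fails with probability at most $\kappa^2/M\le\kappa\theta$.
- **(R2)** fails with probability at most $\kappa m\theta$.
- **(R3):** Fix $a$. Its prefix of length $\ell$ is shared by $|\mathcal T|^m/|\mathcal O|^\ell$ addresses. Each has a representative of label $j$ with probability at most $G\beta_j$. The expected number of other addresses that claim a prefix of $a$ is therefore at most
$$\sum_{j:\,\ell_j<m}G\beta_j\frac{|\mathcal T|^m}{|\mathcal O|^{\ell_j}}\le G|\mathcal T|^m\sum_j\beta_j\rho_j=\frac\kappa M\le\theta .$$
These claims are independent of $\xi_a$, so (R3) fails with probability at most $\kappa\theta$.
- **(R4):** The length of a bundle is at most $\ell_{j(n)}$ for each of its entries $n$. The count in (R4) is thus a sum of independent indicators whose mean is at most $\min\{\kappa,\,s_\ell-\kappa/m\}$. By Bernstein's inequality, (R4) fails with probability at most $me^{-\kappa/(3m^2)}$.
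- **The amplitude condition** fails only if $Z>1/\theta$, or if $0<|\xi_a|<\theta$ for some $a$. Given the support of $\boldsymbol x$, a non-zero $\xi_a$ is Gaussian with variance at least $1$. With (20), the failure probability is $O(m\kappa\theta)$.

The total failure probability is thus

$$P_{\rm f}\le me^{-\kappa/(3m^2)}+O(m\kappa\theta).$$

On failure, (14) still gives $\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|_1\le3Z$. By Lemma 1, (20) and the Cauchy–Schwarz inequality,

$$\frac1\kappa\,\mathbb E\|\hat{\boldsymbol\xi}-\boldsymbol\xi\|^2\le O(m^2\kappa)\Big(\sqrt m\,e^{-\kappa/(6m^2)}+\sqrt{m\kappa\theta}+\theta^4\Big).$$

First choose $k\ge m$ so that the first term contributes at most $\varepsilon/8$ for every $\kappa\ge k$. Then choose $\theta\le\varepsilon/8$ so that the other two contribute at most $\varepsilon/8$ for every $\kappa\le2^mk$. These choices depend only on $\varepsilon$. This proves (10), and hence (6).

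### 5.6. The Number of Measurements

A group has $\kappa/\bar\rho$ entries and $M+D\sum_\ell s_\ell$ rows. Since $\kappa\ge m$,

$$\frac KN\le M\bar\rho+D\Big(\sum_j\beta_j\rho_j\ell_j+2\bar\rho\Big).\tag{21}$$

If $D\le2m$, this is at most $C\bar\rho$, and (5) holds.

Suppose $D>2m$, and put $\Lambda'=\frac12(1-\frac1m)\log\mathsf{snr}$. The number $\Lambda$ differs from $\frac12\log\mathsf{snr}$ by a constant depending only on $\varepsilon$. For large $\mathsf{snr}$ we therefore have

$$\log|\mathcal O|\ge\log\frac B{2|\mathcal U|}\ge(D-1)\Lambda-D\log(12Q)\ge D\Lambda' .$$

By (9), $m\log|\mathcal O|\le L_i$. It follows that $D\le L_i/(m\Lambda')$ and

$$\ell_j\le\min\Big\{m,\ 1+\frac{L_j}{\log|\mathcal O|}\Big\}\le1+\frac{\min\{L_i,L_j\}}{D\Lambda'} .$$

Substitute these bounds in (21) and use $h_i\le\bar\rho L_i$. This gives

$$\frac KN\le M\bar\rho+\frac{h_i+3\bar\rho L_i/m}{\Lambda'}\le M\bar\rho+\frac{2h_i+16\bar\rho L_i/m}{\log\mathsf{snr}} .$$

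Since $m\ge16/\varepsilon$, this proves (5) and completes the proof of Proposition 1. ∎

## 6. Conclusion

In the regime of Proposition 3, prior information held only by the receiver leads to the compression rate $\log\mathsf{snr}/(2h_i)$, where $i$ is the sparsest block that the distortion counts. The weights of an $\ell_1$ penalty suffice to attain this rate.

The construction establishes a limit and is not a practical design. Its constants are large, and the weights and the minimization must be accurate to a high power of $1/\mathsf{snr}$.

Two questions remain open. Our weights vary within each block, and we do not know whether one weight per block, as in the example of [1], can attain the same rate. Our matrix uses the block statistics, and we do not know whether a single matrix can serve all priors of a given entropy under weighted $\ell_1$-norm recovery.
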